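# The Price of Multiplicity Four: Sharp Dimension Exponents for Sparse Persistence-Landmark Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLACE pipeline vectorizes a persistence diagram by summing landmark coordinates over its points. At scale $R$ in a window of size $L$ it uses on the order of $M=(L/R)^2$ coordinates, and each point activates at most four. We determine how far this dimension can be reduced. We allow arbitrary continuous coordinates, at most $\mu$ of them nonzero at any point, and require that all $n$-point diagrams at bottleneck distance at least $R$ stay apart. The *cost* of an embedding is its dimension times the ratio of its radius to its guaranteed separation. For fixed $\mu\ge4$ and $n>\mu$, the least cost is

$$M^{\frac{2}{\mu-2}\,(1-\Theta(1/n))}.$$

*(i)* At multiplicity four, no choice of coordinates brings the cost much below $M$. For diagrams with $50$ points, as in PLACE, it is $\Omega(M^{50/51})$. *(ii)* At multiplicity five, $O(M^{2/3})$ coordinates give a stable embedding with a lower distortion bound for all such pairs, without a coherence hypothesis. *(iii)* If the separation may be arbitrarily small, multiplicity three and $(4n+1)^2$ coordinates suffice at every resolution, while multiplicity two fails in every dimension. The number subtracted from $\mu$ is the dimension of the birth–death plane: for multisets in $\mathbb R^p$ the exponent is $2/(\mu-p)$.

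**Keywords:** persistent homology; landmark embedding; sum pooling; sparsity; covering dimension; Moore bound.

## 1 Introduction

A persistence diagram is a multiset of points above the diagonal, and most learning methods need it turned into a vector. A simple way to do so is to map each point to $\mathbb R^\ell$ and add. PLACE (Majhi et al., 2026a) does this with the hat functions of Mitra and Virk (2024). At each scale its dimension is linear in the grid size $M$, and its hats overlap with multiplicity four. The multiplicity enters the stability constant, makes the embedded vectors sparse, and is the authors' explanation for the reach of their classification certificate.

Contributions of different points can cancel in a sum. PLACE therefore proves its lower distortion bound only for *coherent* pairs, those assumed not to cancel at any active scale. This leaves a quantitative question. If cancellation must be excluded for every pair, and each point may touch only a few coordinates, how many coordinates are needed?

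For hats of radius comparable to $R$, covering the window already takes order $M$ of them. But a coordinate need not be a single hat. It may be reused in many distant places, with different shapes and signs, and then area is no obstruction.

This paper answers the question for all continuous coordinates. Three arguments are involved. First, continuity wastes two of the $\mu$ available coordinates: every square of side $(\mu+1)R$ away from the diagonal contains a point that activates at most $\mu-2$ (Lemma 3.1). Second, too many such points force a short cancellation, as too many edges force a short cycle in a graph (Theorem 3.1). Third, nothing more is lost. We overlay $\mu-2$ partitions of unity, couple them by Lagrange interpolation, and hash their cells into few coordinates (Theorem 4.1).

### 1.1 Our Contribution and Organization

Section 2 defines the cost and states the main result, Theorem 2.1. The rest of the paper proves the following.

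*(i)* A lower bound with exponent $2/(\mu-2)$, up to $O(1/n)$, for every continuous summation embedding (Section 3). At $\mu=4$ a nearly linear bound also holds when separation is normalized by the Lipschitz constant instead of the radius.

*(ii)* A matching Lipschitz construction for every $\mu\ge4$ (Section 4). It gives an unconditional multiscale distortion bound, in dimension $O(M^{2/3})$ when $\mu=5$ and $n$ is fixed.

*(iii)* An example showing that no lower bound growing with $M$ holds for the dimension alone, and an extension to multisets in any fixed dimension (Section 5).

Appendix A states the four classical results that we use.

### 1.2 Related Work

**Landmark embeddings.** Mitra and Virk (2024) obtain an unconditional lower bound from a non-additive map with order $M^n$ coordinates per scale. PLACE and its adaptive version PALACE (Majhi et al., 2026a,b) are additive, with conditional lower bounds. TEMPLE (Bagchi et al., 2026) removes the condition by using hats at finer dyadic scales. Its finite pyramid has a lower bound up to a resolution term, with a full grid at each level. That paper also notes that injectivity needs at least $2n$ coordinates. We know of no earlier result relating multiplicity, dimension and resolution for general continuous coordinates. Table 1 compares these constructions.

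| Method | Multiplicity | Dimension | Lower distortion bound |
|---|---|---|---|
| Mitra–Virk | not additive | order $M^n$ | all pairs |
| PLACE | $4$ per scale | order $M$ | coherent pairs |
| TEMPLE pyramid | $4$ per level | at least order $M$ | all pairs |
| Theorem 4.1 | $\mu\ge4$ | $O(M^{2/(\mu-2)})$ | all pairs |

*Table 1. Embeddings at resolution $R$, for fixed $n$.*

**Sparse parity checks.** The closest work concerns a finite domain. A matrix over a fixed finite field with $M$ columns of weight at most $r$, any $k$ of them independent, needs $M^{(2/r)(1-\Theta(1/k))}$ rows. The random construction is due to Lefmann, Pudlák and Savický (1997), and the converse to Naor and Verstraëte (2008). Our Lemma 3.2 is a signed form of that converse, and we claim no novelty for it. The new points are that a continuous domain changes $r=\mu$ into $r=\mu-2$, and that this value can be attained.

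**Sketches and pooling.** Without sparsity, injective sums exist in dimension $O(n)$, but they are not bi-Lipschitz (Amir et al., 2023). Sparse sketches of finite vectors come from expanders (Berinde et al., 2008), and Indyk and Price (2011) sketch planar measures. Müller et al. (2022) hash interpolation grids into small tables. Composing a planar partition of unity with a matrix of column weight $r$ gives multiplicity $3r$ in general. Our construction reaches the same exponent with multiplicity $r+2$.

## 2 Sparse Summation Embeddings

Let $\mathcal T_L=\{x=(x_1,x_2):0\le x_1<x_2\le L\}$, and let $\delta(x)=(x_2-x_1)/2$ be the distance to the diagonal. The space $\mathcal D_1=\mathcal T_L\cup\{*\}$ is compact under the metric

$$d_{\mathcal B}(x,*)=\delta(x),\qquad d_{\mathcal B}(x,y)=\min\bigl\{\|x-y\|_\infty,\ \max\{\delta(x),\delta(y)\}\bigr\}.$$

As in PLACE, diagrams are padded with copies of $*$. Thus $\mathcal D_n$ consists of the multisets of exactly $n$ elements of $\mathcal D_1$. The bottleneck distance $d_{\mathcal B}(A,B)$ is the minimum, over bijections, of the largest distance between paired elements.

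Fix $0<R\le L$ and put $M=(L/R)^2$. An unmarked norm is Euclidean. The positive constants $c,C$ depend only on $\mu$.

**Definition 2.1 (Multiplicity, floor and cost).** A *point map* is a continuous map $\varphi:\mathcal D_1\to\mathbb R^\ell$. It has *multiplicity $\mu$* if every $\varphi(x)$ has at most $\mu$ nonzero entries. Its summation embedding is $\Phi(A)=\sum_{a\in A}\varphi(a)$. Its *radius* and *floor* are

$$\rho=\max_x\|\varphi(x)\|,\qquad \sigma=\inf\{\|\Phi(A)-\Phi(B)\|:A,B\in\mathcal D_n,\ d_{\mathcal B}(A,B)\ge R\}.$$

Its *cost* is $\ell\rho/\sigma$, taken to be infinite if $\sigma=0$. We write $K_\mu(n,M)$ for the infimum of the cost over all point maps of multiplicity $\mu$.

**Remark 2.1 (Choice of cost).** The margin bound of PLACE depends on a ratio of radius to separation, and $\rho/\sigma$ is a pairwise version of that ratio. A PLACE block at scale $R/3$ has $\mu=4$, $\rho\le R$ and $\ell\asymp M$. Coherence postulates a separation of order $R$, which corresponds to cost of order $M$. Either factor of the cost can be bounded independently of $M$ at the expense of the other (Propositions 4.1 and 5.1).

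**Theorem 2.1 (Multiplicity–dimension law).** *Let $\mu\ge2$, $n\ge\mu+1$ and $M\ge64(\mu+2)^2$.*

*(a) $K_2(n,M)=\infty$.*

*(b) $c\,n^{-1}M\le K_3(n,M)\le Cn^4M$.*

*(c) For $\mu\ge4$,*

$$c\,n^{-2}\,M^{\frac2{\mu-2}\left(1-\frac2n\right)}\ \le\ K_\mu(n,M)\ \le\ e^{C\log^2n}\,M^{\frac2{\mu-2}\left(1-\frac1{4n}\right)}.$$

In particular, for $\mu\ge4$ we have $K_\mu(n,M)=M^{2/(\mu-2)+o(1)}$ whenever $n\to\infty$ with $\log n=o(\sqrt{\log M})$. The lower bounds follow from Theorem 3.1, and the upper bounds from Proposition 4.1 and Theorem 4.1. In Sections 3 and 4 we write

$$d=\mu-2.$$

## 3 The Lower Bound

### 3.1 Continuity Costs Two Coordinates

The Borsuk–Ulam step below follows Pinkus's (1976) proof of the Hobby–Rice theorem. A parity count then shows that the colliding diagrams are far apart.

**Lemma 3.1 (Sparse points).** *Let $\mu\ge2$ and $n\ge\mu+1$, and let $\varphi$ have multiplicity $\mu$ and floor $\sigma>0$. Let $Q\subset\mathcal T_L$ be a closed axis-parallel square of side $(\mu+1)R$ on which $\delta\ge R$. Then $\varphi(x)$ has at most $\mu-2$ nonzero entries for some $x\in Q$.*

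*Proof.* Suppose not. The $(\mu-1)$-st largest of the numbers $|\varphi_j(x)|$ is continuous and positive on $Q$, so it is at least some $\eta>0$. Choose $\varepsilon>0$ with $2\varepsilon<\eta$ and $4(\mu+1)\varepsilon\sqrt\ell<\sigma$.

*Step 1 (a long path that uses few coordinates).* For $k=1,2$ let

$$U_k=\{x\in Q:|\varphi_j(x)|\ne k\varepsilon\text{ for all }j\}.$$

These sets are open in $Q$. A point in neither would have entries of modulus $\varepsilon$ and $2\varepsilon$, and $\mu-1$ further entries of modulus at least $\eta$. This exceeds the multiplicity, so $U_1\cup U_2=Q$.

By Lemma A.1, some $U_k$ contains a path $\gamma:[0,1]\to Q$ joining opposite sides. The set $S=\{j:|\varphi_j(\gamma(t))|>k\varepsilon\}$ does not depend on $t$, and $|S|\le\mu$. All other coordinates have modulus below $2\varepsilon$ along $\gamma$.

*Step 2 (cancellation on $S$).* Let $G(t)$ be the restriction of $\varphi(\gamma(t))$ to $S$. For $y$ in the unit sphere of $\mathbb R^{\mu+1}$, put $t_0=0$, $t_i=y_1^2+\dots+y_i^2$, and

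$$F(y)=\sum_{i=1}^{\mu+1}\operatorname{sgn}(y_i)\,\bigl(G(t_i)-G(t_{i-1})\bigr).$$

The map $F$ is odd. It is continuous because the $i$-th difference tends to zero with $y_i$. By Lemma A.2 it has a zero $y$.

For each $i$, put $\gamma(t_i)$ in $A$ and $\gamma(t_{i-1})$ in $B$ if $y_i\ge0$, and do the reverse otherwise. Both diagrams receive $\mu+1$ points, and we pad them to size $n$. The vector $\Phi(A)-\Phi(B)$ vanishes on $S$, and its other entries have modulus at most $4(\mu+1)\varepsilon$. Hence its norm is less than $\sigma$.

*Step 3 (parity).* Project the $\mu+2$ points $\gamma(t_i)$ to the axis along which $\gamma$ crosses $Q$. The projections include both ends of an interval of length $(\mu+1)R$. So they leave a gap of length at least $R$, with $\gamma(0)$ and $\gamma(1)$ on opposite sides.

In $A\uplus B$, the indices $0$ and $\mu+1$ each contribute one point, and every other index contributes two equal points. An odd number of points therefore lie on each side of the gap. Every bijection must pair some point across the gap or with $*$. Thus $d_{\mathcal B}(A,B)\ge R$, contradicting the definition of $\sigma$. ∎

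### 3.2 Many Sparse Vectors Cancel

Let $V$ be an alphabet of size $N$. For a word $e\in V^d$, let $\mathbf 1_e$ be the indicator vector of its (position, letter) pairs. We use the same notation for parts of words. Call $E\subset V^d$ *$n$-free* if any two different multisets from $E$, of equal size at most $n$, have different sums of indicator vectors.

**Lemma 3.2 (Signed Moore bound, after Naor and Verstraëte).** *Let $n\ge2$, let $E\subset V^d$ be $n$-free, and put $k=\lfloor n/2\rfloor$. Then*

$$|E|\le8N^{\frac d2\left(1+\frac1n\right)}\quad(d\ge2\text{ even}),\qquad |E|\le11n\,N^{\frac d2\left(1+\frac1k\right)}\quad(d\ge3\text{ odd}).$$

*Proof.* For even $d$, regard each word as an edge joining its two halves, in a bipartite graph on $2N^{d/2}$ vertices. The two sets of alternate edges of a cycle have equal sums. So there is no cycle of length at most $2n$, and Lemma A.3 applies.

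For odd $d$, write words as $(x,z,y)$. Here $z$ is the middle letter, and $x,y$ range over sets $X,Y$ of size $W=N^{(d-1)/2}$.

*Step 1 (cleaning).* Take a maximal family of disjoint pairs of words that differ only in $x$. Regard each pair as an edge between its two values of $x$. Around a cycle the differences of the pairs sum to zero, so this multigraph has no cycle of length at most $n$. By Lemma A.3 it has at most $2W^{1+1/k}$ edges.

Delete these words, and then do the same for $y$. At most $8W^{1+1/k}$ words are lost. In the remaining set $E'$, a word is determined by $(x,z)$, and also by $(z,y)$.

*Step 2 (a graph of pairs).* We use a small case of the pair graph familiar from even-cover arguments (Guruswami, Kothari and Manohar, 2022). For each unordered pair of distinct words $e=(x,z,y)$ and $e'=(x',z,y')$ in $E'$, join $(x,y')$ to $(x',y)$ by an edge of color $z$. This defines a multigraph on $X\times Y$ with, say, $m$ edges. By Step 1 it has no loops, and the edges at any vertex have distinct colors. Moreover,

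$$(\mathbf 1_x-\mathbf 1_{y'})-(\mathbf 1_{x'}-\mathbf 1_y)=\mathbf 1_e-\mathbf 1_{e'}.\tag{3.1}$$

Some subgraph has minimum degree at least $m/W^2$. From a fixed vertex of it there are at least $(m/W^2-k)_+^k$ walks of length $k$ with distinct colors. Each such walk uses $2k$ distinct words.

Suppose two of these walks, with steps $(e_i,e_i')$ and $(f_i,f_i')$, have the same endpoint. Summing (3.1) gives

$$\sum\mathbf 1_{e_i}+\sum\mathbf 1_{f_i'}=\sum\mathbf 1_{e_i'}+\sum\mathbf 1_{f_i}.$$

Since $2k\le n$, the multisets on the two sides agree. No $e_i$ equals any $e_j'$, so $\{e_i\}=\{f_i\}$ and the walks use the same colors. A walk is determined by its sequence of colors, so at most $k!$ of the walks share an endpoint. Therefore $(m/W^2-k)_+^k\le k!\,W^2$, which gives $m\le2kW^{2+2/k}$.

By convexity, $2m\ge|E'|^2/N-|E'|$. Hence $|E'|\le N+2\sqrt{kN}\,W^{1+1/k}$. Adding the deleted words proves the claim. ∎

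### 3.3 The Dimension Bound

**Theorem 3.1 (Lower bound).** *Let $\mu\ge2$, $n\ge\mu+1$ and $M\ge64(\mu+2)^2$. Let $\varphi$ have multiplicity $\mu$ and floor $\sigma>0$.*

*(a) Necessarily $\mu\ge3$. If $\mu=3$, then $\ell\rho/\sigma\ge cM/n$.*

*(b) If $\mu\ge4$ is even, then $\ell\rho/\sigma\ge c\,n^{-1}M^{\frac2d\cdot\frac n{n+1}}$. If $\mu\ge5$ is odd, then $\ell\rho/\sigma\ge c\,n^{-2}M^{\frac2d\left(1-\frac2n\right)}$.*

*(c) If $\mu=4$ and $\varphi$ is $1$-Lipschitz, then, whatever its radius,*

$$\ell\,(R/\sigma)^2\ \ge\ c\,n^{-2}M^{\frac{n-1}{n+1}}.$$

*Proof.* *Step 1 (a separated set of sparse points).* On $Q_0=[0,L/4]\times[3L/4,L]$ we have $\delta\ge L/4\ge R$. This square contains $\lfloor L/(4(\mu+2)R)\rfloor^2$ squares of side $(\mu+1)R$ at mutual distance at least $R$. Take one point from each by Lemma 3.1, and call the resulting set $Z$. Then $|Z|\ge\max\{4,cM\}$.

Different multisets from $Z$ of equal size at most $n$ are, after padding, at bottleneck distance at least $R$. In particular $\sigma\le2\rho$. If $\mu=2$, then $\varphi$ vanishes on $Z$, contradicting $\sigma>0$.

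*Step 2 (rounding).* Let $\eta=\sigma/(2nd)$. Encode $x\in Z$ by a word of length $d$. For each nonzero entry, write the letter consisting of its index $j$ and a multiple of $\eta$ nearest to $\varphi_j(x)$. Fill the remaining positions with a blank letter.

Suppose two multisets from $Z$, of equal size at most $n$, have equal sums of indicator vectors. Their embeddings then differ by at most $2n\cdot d\eta/2<\sigma$, so the multisets coincide. Thus the words are distinct and form an $n$-free set. The number $N$ of letters used satisfies

$$N\le1+\ell(2\rho/\eta+2)\le10nd\,\ell\rho/\sigma.$$

For $d=1$ we have $N\ge|Z|$, which proves (a). For $d\ge2$, Lemma 3.2 proves (b), because $k/(k+1)\ge1-2/n$ when $k=\lfloor n/2\rfloor$.

*Step 3 (the Lipschitz case).* Let $r_j\le L/4$ be the oscillation of $\varphi_j$ on $Q_0$. At some point of $Q_0$ we have $|\varphi_j|\ge r_j/2$. Hence $\varphi_j$ is nonzero on a subset of $Q_0$ of area at least $r_j^2/4$. Multiplicity four gives $\sum_jr_j^2\le L^2$.

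Put $\ell'=\ell(R/\sigma)^2$. The Lipschitz bound gives $\sigma\le R$, so $\ell\le\ell'$, and we may assume $\ell'\le M$. By Cauchy–Schwarz,

$$N\le1+\sum_j(r_j/\eta+2)\le3\ell+4n\sqrt{\ell'M}\le7n\sqrt{\ell'M}.$$

Lemma 3.2 with $d=2$ gives $N\ge cM^{n/(n+1)}$, and (c) follows. ∎

**Remark 3.1 (Reading for PLACE).** PLACE keeps $n=50$ points per diagram. Any multiplicity-four replacement for one of its blocks, with an unconditional floor proportional to its radius, needs $\Omega(M^{50/51})$ coordinates. This covers learned, signed and non-local coordinates.

## 4 A Matching Construction

Let $d\ge1$ and $n\ge2$. Choose units so that $R=4n$ and $L=4n\sqrt M$, and put

$$T=16dn^2,\qquad \kappa=T^{-d}.$$

The difficulty is that nearby points cancel before any hashing takes place. If their difference has only one or two nonzero entries, hash collisions can easily erase it. We first build a map for which every nonzero local difference has at least $d$ comparable entries.

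### 4.1 Staggered Partitions and Interpolation Weights

Put $w=1/(2d)$ and $g(t)=\max\{0,\min\{1,\ t/w,\ (1+w-t)/w\}\}$. The integer translates of $g$ sum to $1$. Two of them are nonzero on $\mathbb Z+(0,w)$, and one is nonzero elsewhere.

A *cell* is a triple $j=(i,a,b)$ with *layer* $i\in\{0,\dots,d-1\}$ and *position* $(a,b)\in\mathbb Z^2$. Define

$$\beta_j(x)=g(x_1-a-2iw)\;g\bigl(x_2-b-(2i+(a\bmod2))\,w\bigr).$$

The functions in each layer form a partition of unity. We call $j$ *active* at $x$ if $\beta_j(x)\ne0$. In that case $x-(a,b)\in(0,2)^2$. The staggering is the classical device of Lebesgue's brick cover and of the shifted covers of Kolmogorov and Ostrand (see Ostrand, 1965).

**Lemma 4.1 (Multiplicity).** *At most $d+2$ cells are active at any point.*

*Proof.* The sets $\mathbb Z+mw+(0,w)$, for $0\le m<2d$, are disjoint. So the first factor of $\beta_j(x)$ is nonzero for at most $d+1$ pairs $(i,a)$. Two such pairs in the same layer have consecutive values of $a$. Hence all these pairs have different labels $2i+(a\bmod2)$. At most one of them can therefore have two active values of $b$. ∎

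Give the cell $j=(i,a,b)$ the *node*

$$t_j=1+i+d\,(a\bmod4n)+4nd\,(b\bmod4n)\in\{1,\dots,T\}.$$

Let $J$ range over the sets consisting of one cell from each layer. The nodes within $J$ are distinct modulo $d$. With $\mathbf e_j$ the basis vector of cell $j$, define

$$\psi(x)=\sum_J\Bigl(\prod_{j\in J}\beta_j(x)\Bigr)\sum_{j\in J}\Bigl(\prod_{j'\in J\setminus\{j\}}\frac{t_{j'}}{t_{j'}-t_j}\Bigr)\mathbf e_j .$$

The vector $\psi(x)$ is supported on the cells active at $x$. The inner coefficients are the Lagrange weights for evaluation at $0$, and the outer coefficients sum to $1$. Therefore

$$\sum_j\psi_j(x)f(t_j)=f(0)\qquad\text{for every polynomial }f\text{ of degree less than }d.\tag{4.1}$$

Each Lagrange weight has modulus at most $T^{d-1}$, and each $\beta_j$ is $4d$-Lipschitz. So $\|\psi(x)\|_1\le T^d$, and $\psi$ is $CT^d$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.

Put $\chi=\min\{1,\delta\}$, and extend $\chi\psi$ by zero at $*$. Since also $\|\chi(x)\psi(x)\|_1\le T^d\delta(x)$, the map $\chi\psi$ is $CT^d$-Lipschitz on $(\mathcal D_1,d_{\mathcal B})$.

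Let $\mathcal J$ be the set of cells active somewhere on $\mathcal T_L$. A *rim cell* is one that is active at a point of $\mathcal T_L$ with $\delta<4n$. Its position satisfies $-1\le b-a\le8n+1$. Counting positions gives

$$|\mathcal J|\le4TM,\qquad \#\{\text{rim cells}\}\le6T\sqrt M.\tag{4.2}$$

A *patch* is a subset of $\mathcal J$ whose positions differ by less than $4n$ in each coordinate. The nodes in a patch are distinct.

### 4.2 Clusters

Fix $A,B\in\mathcal D_n$. Give each off-diagonal point $x$ of $A\uplus B$ the sign $\epsilon_x=+1$ if it comes from $A$, and $\epsilon_x=-1$ if it comes from $B$. Join two such points when their $\ell_\infty$-distance is less than $2$, and call the connected components *clusters*.

A cluster has diameter less than $4n-2$, so its active cells form a patch. Different clusters have disjoint sets of active cells. There are at most $2n$ clusters, and at most $2n(d+2)\le T$ active cells in all.

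For a cluster $\mathcal C$ put

$$z^{\mathcal C}=\sum_{x\in\mathcal C}\epsilon_x\chi(x)\psi(x),\qquad q_{\mathcal C}=\sum_{x\in\mathcal C}\epsilon_x\chi(x).$$

Call $\mathcal C$ a *rim cluster* if $\chi<1$ at one of its points. Then $\delta<4n$ throughout $\mathcal C$, so its active cells are rim cells. For any other cluster, $q_{\mathcal C}$ is an integer. We call such a cluster *charged* if $q_{\mathcal C}\ne0$, and *neutral* if $q_{\mathcal C}=0$.

**Lemma 4.2 (Local spreading).**

*(a) If $d_{\mathcal B}(A,B)\ge4n$, some cluster is charged. Every charged cluster has $\|z^{\mathcal C}\|_\infty\ge1/T$.*

*(b) If $z^{\mathcal C}\ne0$, at least $d$ of its entries have modulus at least $\kappa\|z^{\mathcal C}\|_\infty$. If $\mathcal C$ is also neutral, at least $d+1$ do.*

*Proof.* Write $z=z^{\mathcal C}$. By (4.1),

$$\sum_jz_jf(t_j)=q_{\mathcal C}f(0)\qquad(\deg f<d).\tag{4.3}$$

(a) Suppose no cluster is charged. Pair the points of $A$ and $B$ within each neutral cluster. All remaining elements are copies of $*$ or have $\delta<4n$, and we pair them arbitrarily. This shows $d_{\mathcal B}(A,B)<4n$. The second assertion follows from (4.3) with $f=1$.

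(b) Let $j_0$ index an entry of largest modulus. Let $S$ be the set of other indices with $|z_j|\ge\kappa\|z\|_\infty$. Suppose the assertion fails, and take

$$f(t)=\prod_{j\in S}(t-t_j)\ \text{ if $\mathcal C$ is neutral},\qquad f(t)=t\prod_{j\in S}(t-t_j)\ \text{ otherwise}.$$

In both cases $\deg f<d$ and the right side of (4.3) is zero. The nodes are distinct integers in $[1,T]$, so $|f(t_{j_0})|\ge1$, while $|f(t_j)|\le T^{d-1}$ for every $j$. Thus

$$\|z\|_\infty\le(T-1)\,\kappa\|z\|_\infty\,T^{d-1}<\|z\|_\infty,$$

a contradiction. ∎

**Proposition 4.1 (Multiplicity three).** *There is a point map of multiplicity three with $\ell\le64n^2M$ and $\rho/\sigma\le16n^2$.*

*Proof.* Take $d=1$ and $\varphi=\chi\psi$, with coordinates indexed by $\mathcal J$. Then $\rho\le1$. Apply Lemma 4.1, the count (4.2) and Lemma 4.2(a). ∎

### 4.3 Hashing the Cells

For the rest of this section let $d\ge2$. A *pattern* is a family of disjoint patches $S_1,\dots,S_r$, with weights $\omega_i\in\{d-1,d\}$, such that:

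- $1\le r\le2n$, and the total size $s=\sum|S_i|$ is at most $T$;
- $|S_i|\ge\omega_i$ for every $i$;
- $\omega_i=d-1$ only if $S_i$ consists of rim cells.

Put $\omega=\sum\omega_i$, and call $s-\omega\ge0$ the *excess*. Given a map $h:\mathcal J\to\{1,\dots,\ell\}$, a cell of a pattern is *alone* if no other cell of that pattern has the same value of $h$.

**Lemma 4.3 (A good hash).** *For some $\ell\le Cn^{18}M^{\frac2d\left(1-\frac1{4n}\right)}$ there is a map $h$ under which every pattern has more than $(s-\omega)/2$ cells that are alone.*

*Proof.* Put

$$u=M^{1/d},\qquad v=u^{1-1/(4n)},\qquad \Lambda=400T^2,\qquad \ell=\lceil T\Lambda^4v^2\rceil,$$

and choose the values of $h$ independently and uniformly.

*Step 1 (one pattern).* Reveal the values on a pattern in a fixed order, and call a cell a *repeat* if its value has already appeared. If there are $m$ repeats, at least $s-2m$ cells are alone. It therefore suffices to avoid, for each pattern, the event $m\ge(s+\omega)/4$.

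Given the earlier values, a cell is a repeat with probability at most $T/\ell$. Since $s\ge\omega$, the event has probability at most

$$2^s(T/\ell)^{(s+\omega)/4}\le(2/\Lambda)^s\,v^{-\omega}.\tag{4.4}$$

*Step 2 (patterns through one cell).* Fix a cell $j$ and a size $s$. List first the patch containing $j$, and start it with $j$. There are at most $4^s$ choices for the sequence of patch sizes and weights.

By (4.2), the first cell of any other patch $S_i$ has at most $6Tu^{\omega_i}$ choices. For rim patches this uses $d-1\ge d/2$. Each further cell of a patch has at most $d(8n)^2=4T$ choices. Since $\omega\le2nd$, we have $\omega_1\ge d/2\ge\omega/(4n)$. So for given sizes and weights, the number of patterns through $j$ is at most

$$(6T)^su^{\omega-\omega_1}\le(6T)^sv^{\omega}.$$

By (4.4), the events involving $j$ have total probability at most $\sum_{s\ge1}(48T/\Lambda)^s\le1/(4T)$. Each event involves at most $T$ cells, so Lemma A.4 applies. ∎

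### 4.4 The Unconditional Floor

**Theorem 4.1 (Upper bound).** *For $\mu\ge4$, $n\ge2$ and $M\ge1$ there is a $1$-Lipschitz point map of multiplicity $\mu$, vanishing at $*$, with*

$$\ell\le Cn^{18}M^{\frac2{\mu-2}\left(1-\frac1{4n}\right)},\qquad \rho\le R,\qquad \sigma\ge e^{-C\log^2n}R.$$

The proof follows an attempted cancellation through decreasing magnitudes. It resembles the spread-boosting argument of Guruswami, Lee and Razborov (2010).

*Proof.* Take $h$ from Lemma 4.3, let $H$ be the linear map with $H\mathbf e_j=\mathbf e_{h(j)}$, and set $\varphi=H(\chi\psi)$. The map $H$ increases neither support sizes nor $\ell_1$-norms. So $\varphi$ has multiplicity $d+2$, radius at most $T^d$, and Lipschitz constant at most $CT^d$.

Let $d_{\mathcal B}(A,B)\ge4n$, and put $z=\sum_{\mathcal C}z^{\mathcal C}$. Then $\Phi(A)-\Phi(B)=Hz$.

*Step 1 (nested patterns).* For each cluster with $z^{\mathcal C}\ne0$, fix a *core*: the cells of its $d+1$ largest entries in modulus if it is neutral, and of its $d$ largest otherwise. Give rim clusters weight $d-1$ and all other clusters weight $d$. The size of a core equals the weight for a charged cluster, and exceeds it by one otherwise.

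Put $\theta_k=\kappa(\kappa/2T)^k$ for $k\ge0$. From every cluster with $\|z^{\mathcal C}\|_\infty\ge\theta_k$, take the core together with all its cells having $|z_j|\ge\theta_k$. These patches form a pattern $Y_k$, whose excess we denote by $E_k$.

The cell sets of the patterns increase with $k$. By Lemma 4.2, $Y_0$ is nonempty and includes a patch from every charged cluster. The same lemma gives $|z_j|\ge\kappa\theta_k$ for every cell of $Y_k$.

*Step 2 (cancellation increases the excess).* We claim that

$$\|Hz\|_\infty\le\tfrac12\kappa\theta_k\quad\Longrightarrow\quad E_{k+1}>\Bigl(1+\frac1{2d+2}\Bigr)E_k.\tag{4.5}$$

Let $j$ be alone in $Y_k$. The other entries of $z$ with hash value $h(j)$ must have a sum of modulus at least $\kappa\theta_k/2$. At most $T$ of them are nonzero, so one has modulus at least $\theta_{k+1}$. Its cell lies in $Y_{k+1}\setminus Y_k$.

Cells that are alone have different hash values, so they produce different new cells. By Lemma 4.3,

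$$|Y_{k+1}|-|Y_k|>E_k/2.$$

A cell added to an existing patch raises the excess by one. A new patch comes from a cluster that is not charged. If it has $s'$ cells and weight $\omega'\le d$, then $s'\ge\omega'+1$, so it raises the excess by $s'-\omega'\ge s'/(d+1)$. Hence

$$E_{k+1}-E_k\ge\frac{|Y_{k+1}|-|Y_k|}{d+1},$$

which proves (4.5).

*Step 3 (the excess is bounded).* Let $k_0=\lceil(2d+2)\log_2T\rceil$, and suppose $\|Hz\|_\infty\le\kappa\theta_{k_0}/2$. Then (4.5) applies for every $k\le k_0$. The excess is a nonnegative integer, so $E_1\ge1$ and

$$E_{k_0+1}>\Bigl(1+\frac1{2d+2}\Bigr)^{k_0}\ge T.$$

This is impossible, since a pattern has at most $T$ cells. Thus $\|Hz\|>\kappa\theta_{k_0}/2\ge e^{-C\log^2n}$.

To return to the original units, use the map $x\mapsto R\,\varphi(4nx/R)/(4nCT^d)$. The extra polynomial factor is absorbed in $e^{-C\log^2n}$. ∎

**Corollary 4.1 (Multiscale bound without coherence).** *Let $\mu\ge4$, $n\ge2$ and $N=1+\lfloor\log_2(L/R)\rfloor$. There is a summation embedding with $N$ blocks, each of multiplicity $\mu$, and total dimension at most $Cn^{18}M^{2/(\mu-2)}$, such that*

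$$\frac{e^{-C\log^2n}}{\sqrt N}\,d_{\mathcal B}(A,B)\le\|\Phi(A)-\Phi(B)\|\le n\,d_{\mathcal B}(A,B)$$

*for all $A,B\in\mathcal D_n$ with $d_{\mathcal B}(A,B)\ge R$.*

*Proof.* Concatenate the maps of Theorem 4.1 at the scales $2^kR$, $0\le k<N$, each with weight $N^{-1/2}$. Their dimensions are bounded by a geometric series. The concatenated point map is $1$-Lipschitz, which gives the upper bound. For the lower bound, use the block with $2^kR\le d_{\mathcal B}(A,B)<2^{k+1}R$. ∎

**Remark 4.1 (The $1/n$ term).** Suppose that $K_4(n,M)=O(M^{n/(n+1)})$ for a fixed $n\ge5$, so that Theorem 3.1(b) is exact. Its proof would then produce graphs on $v$ vertices with $\Omega(v^{1+1/n})$ edges and girth greater than $2n$. Attaining the lower bound exactly would therefore prove Erdős's girth conjecture for that $n$.

## 5 Separation without a Margin, and Higher Dimensions

The factor $\rho/\sigma$ cannot be dropped from Theorem 2.1. A fixed set of coordinates can serve every resolution if location is stored in the sizes of the entries.

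**Proposition 5.1 (Bounded dimension).** *For every $n$, $L$ and $R$ there is a point map of multiplicity three with $\ell=(4n+1)^2$ and $\sigma>0$.*

*Proof.* Put $P=4n+1$. Define $\pi(x)=\lambda\,(\delta(x),\delta(x)x_1)$ and $\pi(*)=0$. This map is continuous and injective on the compact space $\mathcal D_1$, so its inverse is uniformly continuous. Choose $\lambda$ so large that $\|\pi(x)-\pi(y)\|_\infty\le P+2$ implies $d_{\mathcal B}(x,y)<R$.

Let $\beta_{a,b}$ be the partition of unity of Section 4.1 with $d=1$. Take algebraically independent numbers $\xi,\zeta>0$ and set

$$\varphi(x)=\sum_{a,b}\beta_{a,b}(\pi(x))\,\xi^a\zeta^b\,\mathbf e_{(a\bmod P,\ b\bmod P)}.$$

This map has multiplicity three by Lemma 4.1.

Suppose $\Phi(A)=\Phi(B)$. The cells active at the $2n$ points $\pi(x)$, $x\in A\uplus B$, use at most $4n$ residues in each coordinate. Choose unused residues $a_0$ and $b_0$. Tile $\mathbb Z^2$ by the boxes

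$$\mathcal Q_m=(a_0,b_0)+Pm+\{0,\dots,P-1\}^2,\qquad m\in\mathbb Z^2.$$

The positions active at one of these points differ by at most one in each coordinate and avoid the chosen residues. So they lie in a single box $\mathcal Q_{m(x)}$.

Consider the linear functional that gives weight $\xi^{-a}\zeta^{-b}$ to the coordinate represented by $(a,b)\in\mathcal Q_0$. It sends $\varphi(x)$ to $\xi^{Pm_1(x)}\zeta^{Pm_2(x)}$. By algebraic independence, $A$ and $B$ have equally many elements assigned to each box. Pairing within boxes gives $d_{\mathcal B}(A,B)<R$. The pairs at distance at least $R$ form a compact set, so $\sigma>0$. ∎

The next result identifies the two lost coordinates with the dimension of the domain.

**Proposition 5.2 (Multisets in $\mathbb R^p$).** *Replace $\mathcal D_1$ by $([0,L]^p,\|\cdot\|_\infty)$ and put $M=(L/R)^p$. For $\mu\ge p+2$, $n\ge\mu+1$ and $M\ge C$, Theorem 2.1(c) holds with $\mu-p$ in place of $\mu-2$. The constants now depend on $\mu$ and $p$.*

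*Proof.* Put $d=\mu-p$. In Lemma 3.1 use the thresholds $\varepsilon,2\varepsilon,\dots,p\varepsilon$. If every point of a cube has at least $d+1$ nonzero entries, the corresponding $p$ open sets cover it for small $\varepsilon$. Lemma A.1 supplies a crossing path, and Steps 2 and 3 apply as before. This gives $cM$ separated points with at most $d$ nonzero entries, to which Step 2 of Theorem 3.1 applies.

For the construction, take $w=2^{1-p}/d$ and cells $(i,a_1,\dots,a_p)$. Shift the $r$-th factor of $\beta_j$ by a multiple of $w$ in $[0,1)$, using different multiples for different labels $(i,a_1\bmod2,\dots,a_{r-1}\bmod2)$. By induction on $r$, the partial cells $(i,a_1,\dots,a_{r-1})$ active at a point have distinct labels. At most one of them splits at the next step, so the multiplicity is at most $d+p$.

Take $T=d(4n)^p$, and assign distinct nodes to the distinct pairs (layer, position modulo $4n$). Set $\chi=1$, so that there are no rim clusters and all weights equal $d$. There are at most $2^pTM$ cells, and at most $2^pT$ choices for each further cell of a patch. Sections 4.2–4.4 then apply with $\Lambda=400\cdot2^pT^2$. ∎

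**Limitations.**

- The exponent of $M$ is determined up to the constant in the $1/n$ term. The prefactors in $n$ do not match, and those of Theorem 4.1 are too large to give savings on the grids used in PLACE's experiments.
- The hash is independent of the data, but it is obtained probabilistically rather than in closed form.
- The lower bound concerns all pairs of diagrams. A particular data distribution may need far fewer coordinates.

**Future work.** Theorem 2.1 determines the best product of $\ell$ and $\rho/\sigma$. The full curve between the two, ending at Proposition 5.1, remains open. So do the optimal exponent under the Lipschitz normalization for $\mu\ge5$, and the question whether $e^{C\log^2n}$ can be replaced by a polynomial.

## Appendix A. Auxiliary Results

**Lemma A.1 (Hex theorem; Gale, 1979).** *If a $p$-dimensional cube is covered by $p$ relatively open sets, one of them contains a path joining two opposite faces.*

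This follows from the discrete Hex theorem on a grid that is fine compared with a Lebesgue number of the cover.

**Lemma A.2 (Borsuk–Ulam).** *A continuous odd map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ has a zero.*

**Lemma A.3 (Moore bound).** *A loopless multigraph on $v$ vertices with no cycle of length at most $2k$ has at most $2v^{1+1/k}$ edges. Two parallel edges count as a cycle.*

**Lemma A.4 (Local lemma; see Alon and Spencer, 2016, Ch. 5).** *Consider finitely many events, each determined by a subset of a family of independent random variables. Suppose that for each event, the events sharing a variable with it, itself included, have total probability at most $1/4$. Then with positive probability none of the events occurs.*

This is the general local lemma with the parameter of each event set to twice its probability.
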